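# The price of affine gap costs in multiple sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic programming aligns $k$ sequences of length $n$ in time $2^{O(k)}n^k$ when gap costs are linear or quasi-affine. For truly affine costs it must also record a gap history, and the number of histories is superexponential in $k$. We show that, under standard hypotheses, every exact algorithm has to pay for them. For Altschul's natural gap costs, the known bound $2^{O(k)}k^kn^k$ cannot be improved to $O(k^{(1-\varepsilon)k}n^k)$ unless the Strong Exponential Time Hypothesis fails. This holds for one fixed cost matrix on 15 letters. For the affine costs of gapped traces, which the integer programming methods optimize, the overhead is $2^{\Theta(k^2)}$ under the Exponential Time Hypothesis, again for a fixed matrix. Approximation is cheaper. For fixed natural gap costs with positive extension cost and nonnegative substitution costs, a $(1+\varepsilon)$-approximation takes time $O(1/\varepsilon)^kn^k$.

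**Keywords** Sequence comparison · Affine gap costs · Conditional lower bounds

## 1 Introduction

Let $s^1,\dots,s^k$ be strings, each of length at most $n$. An *alignment* inserts dashes into them so that they become the rows of a matrix without an all-dash column. Two characters in the same column are *aligned*, and a symmetric matrix $w$ gives their cost. A gap of length $z$ costs $a+bz$, where $a>0$ and $b\ge0$ are fixed rationals. The multiple sequence alignment problem asks for an alignment minimizing the sum of these costs over all pairs of rows.

There are two established definitions of a gap between rows $X$ and $Y$. Call a column *$X$-only* if it has a character in $X$ and a dash in $Y$, and *common* if it has a character in both.

- In the *natural model* (Altschul 1989), the columns with dashes in both rows are ignored. A gap is then a maximal run of $X$-only columns or a maximal run of $Y$-only columns.
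- In the *trace model* (Reinert 1999; Althaus et al. 2006; Althaus and Canzar 2008), a gap is a maximal substring of one of the two strings in which no character is aligned with the other string.

For example, the rows `A-C` and `-G-` have three gaps in the first model and two in the second. For two strings the optimal values agree, because columns can be reordered.

For two strings, affine costs slow down dynamic programming by only a constant factor (Gotoh 1982). For $k$ strings this factor grows so quickly that programs such as MSA (Lipman et al. 1989) optimize a surrogate, the *quasi-affine* cost, which decides from the previous column alone whether a gap opens. Althaus and Canzar (2008) avoid the surrogate by Lagrangian relaxation and branch and bound. This raises the question whether some algorithm could handle affine costs exactly within the time needed for the surrogate.

We answer it in the negative, assuming the Exponential Time Hypothesis (ETH) or its strong form (SETH), and we determine the overhead in both models.

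| Gap costs | Upper bound | Excluded, for a fixed cost matrix |
|---|---|---|
| quasi-affine | $2^{O(k)}n^k$ | |
| affine, natural model | $2^{O(k)}k^kn^k$ | $k^{(1-\varepsilon)k}n^{k+o(k)}$ under SETH (Theorem 4.3) |
| affine, trace model | $2^{O(k^2)}n^k$ | $2^{o(k^2)}n^{O(k)}$ under ETH (Theorem 5.1) |

Thus, under these hypotheses, the three models have three different complexities. The lower bounds hold for every choice of $a>0$ and $b\geq 0$, and they concern growing $k$. Their cost matrices are designed for the reductions and are not metrics. We also give an algorithm that trades accuracy for time in the natural model. It replaces the factor $k^k$ by $O(r)^k$ at an error proportional to $1/r$.

Section 2 reviews earlier results, and Sect. 3 describes the approach and collects some tools. Sections 4 and 5 prove the lower bounds for the natural model and the trace model. The approximation algorithm is given in Sect. 6.

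## 2 Previous work

Altschul (1989) observed that the natural cost of the next column depends on the order in which the rows received their most recent characters. This order is an ordered partition of the rows, so each cell of the dynamic programming table has $2^{O(k)}k^k$ histories. He proposed quasi-affine costs, which he called quasi-natural, in order to avoid them. Search algorithms such as those of Gupta et al. (1995) and Schroedl (2005) use this simplification. The polyhedral methods of Reinert (1999) and Althaus et al. (2006), and the Lagrangian method of Althaus and Canzar (2008), have one variable for every possible gap and optimize in the trace model.

The problem is NP-hard already for linear gap costs (Wang and Jiang 1994; Elias 2006). The results closest to ours are those of Ma et al. (2003) and Kececioglu and Starrett (2004). They proved that aligning two given alignments is NP-hard with natural affine costs, although it is easy with linear costs. This shows that counting gaps is a source of hardness, but it gives no bound beyond the $n^k$ cells of the table. Abboud et al. (2015) showed that, under SETH, a longest common subsequence of $k$ strings cannot be found in time $O(n^{k-\varepsilon})$. That bound matches the size of the table. We know of no earlier lower bound that accounts for the histories of affine gap costs.

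Lower bounds of the form $2^{\Omega(k\log k)}$ were studied systematically by Lokshtanov et al. (2018). From Cygan et al. (2017) we borrow the idea of guessing multiplicities in order to turn an arbitrary assignment into a bijection.

SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$ (Impagliazzo and Paturi 2001). We use two results of Impagliazzo et al. (2001).

- Under ETH, INDEPENDENT SET on $\nu$ vertices cannot be solved in time $2^{o(\nu)}$.
- For every $\eta>0$, a $q$-CNF formula can be rewritten in time $2^{\eta\nu}\nu^{O(1)}$ as a disjunction of $2^{\eta\nu}$ $q$-CNF formulas with $O(\nu)$ clauses each.

After this rewriting, branching on the $\eta\nu$ most frequent variables leaves each variable in a bounded number of clauses. To refute SETH it therefore suffices to achieve time $O(2^{(1-\delta)\nu})$ on $q$-CNF formulas in which each variable occurs at most $\Delta$ times, with one $\delta>0$ for all constants $q$ and $\Delta$.

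## 3 Outline

Suppose that many rows receive one character each, in separate columns, and then do so again. The number of natural gaps is smallest exactly when the second order is the reverse of the first. An optimal alignment can therefore be made to remember a permutation, which holds about $k\log k$ bits. The current positions in the strings hold another $k\log n$ bits. We store a truth assignment in both at once and let an additional string check the clauses. In the trace model, a row instead remembers the set of rows aligned with its last character, which gives $\Theta(k^2)$ bits in total.

The total length of the gaps between two strings is the sum of their lengths minus twice the number of aligned pairs. Up to an additive constant and the factor $a$, the objective is therefore

$$
(\text{number of gaps})+\sum_{\text{aligned pairs}}\tilde w,\qquad \tilde w=(w-2b)/a. \tag{1}
$$

In Sects. 4 and 5, *cost* refers to (1), and we specify $\tilde w$. Logarithms are binary.

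We use five simple facts. The first three concern the natural model.

- **(F1)** Deleting a column never increases the number of gaps of a pair of rows.
- **(F2)** Let row $Y$ have $y\ge1$ characters, $z$ of them aligned with $X$, and let an $X$-only column lie between any two of them. Then the pair has $(y-z)+(y-1)+e$ gaps, where $e\in\{0,1,2\}$ is the number of ends of the pairwise alignment that are $X$-only.
- **(F3)** Let two rows have no common column. Let each have exactly one character in each of $p$ disjoint intervals of columns, and none elsewhere. A *repeat* is a pair of consecutive intervals in which the two rows come in the same order. Then the number of gaps is $p+1$ plus the number of repeats.
- **(F4)** Restrict two strings to characters of two kinds. Suppose that both then consist of the same number of maximal runs of one kind, and that both start with the same kind. If every run of the first string has a character aligned with one of the same kind in the second, then all such aligned pairs join runs with equal index.
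- **(F5)** For $\chi\ge1$, define the *code* of a number with binary digits $x_1,\dots,x_h$ as $0^\chi\,11\,0x_1\,0x_2\cdots0x_h$. No code is a cyclic shift of another code with the same $\chi$ and $h$, or a nontrivial shift of itself.

For (F4), read the pairs from left to right. Whenever the run index in the first string increases by one, the kind changes, so the index in the second string increases by at least one. The second index minus the first is therefore nondecreasing. It starts at a value at least $0$ and ends at a value at most $0$. For (F5), note that $11$ occurs only once in a code, even when the code is read cyclically.

## 4 Bounding the running time in the natural model

Fix $q$ and $\Delta$, and let $\varphi$ be a formula as in Sect. 2 with $\nu$ variables. We may assume that $\nu$ is large and that no clause repeats a variable. Let $g$ be the largest power of two not exceeding $\nu/\log^2\nu$. Let $\beta$ be an integer with $\log g\le\beta=O(\log\nu)$.

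Color the variables greedily with $q\Delta$ colors so that the variables of each clause have different colors. Pad each color with unused variables and split it into *classes*, each consisting of $g$ *groups* of $\beta$ variables. Then every clause has at most one variable in each class. The number of groups is

$$
m=\nu/\beta+O(g)=(1+o(1))\,\nu/\beta .
$$

The first $\log g$ variables of a group are its *seat variables*. Together they take one of $g$ values. For every class we guess the multiset of the values taken by its $g$ groups, and we label $g$ *seats* with this multiset. A *seating* maps the groups of each class bijectively to its seats, and thereby assigns values to the seat variables. There are at most $\binom{2g-1}{g}^{m/g}\le4^m=2^{o(\nu)}$ guesses. We construct one alignment instance for each of them.

### 4.1 Simple reduction

We first allow the cost matrix to depend on the instance. This isolates the factor $k^k$ on very short strings.

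**Theorem 4.1** *Assume SETH and let $\varepsilon>0$. If the cost matrix is part of the input, no algorithm solves the natural model in time $O(k^{(1-\varepsilon)k})$ on $k$ strings of length at most $\log^4k$.*

On such strings the quasi-affine problem takes time only $2^{O(k\log\log k)}$.

*Proof* Let $\beta=\log g$, $h=\lceil\log\nu\rceil$ and $\rho=\lceil m/h\rceil$. Arrange the clauses, with repetitions if necessary, into $T=O(\log^2\nu)$ rounds of $\rho$ clauses. Every character will be a letter of its own.

Each group has a *data string* with one character per round. There are $\rho$ *witnesses*. Each has $T+1$ boundary characters, with one *query* between any two consecutive ones. The queries of a round correspond to its clauses.

There are also $\rho$ *rulers*, which we define through a sequence of columns called the *frame*. It has $T+1$ boundary columns, each containing all rulers and all witnesses. Between two consecutive boundary columns lie columns $L_0,\dots,L_\rho$, and ruler $i$ has a character in $L_{i-1}$ and in $L_i$. Between these two it has at most $h$ further characters, called *slots*, each in its own column. Every round has $m$ slots. They represent the seats, in a fixed order in odd rounds and in the reverse order in even rounds.

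For a large $\Omega$, the following pairs cost $-\Omega$:

1. two characters of the same frame column;
2. a data character and a slot of the same round and class;
3. a query and a data character of the same round whose group contains a variable of the clause;
4. a query and a slot of the same round, if the class of the slot contains a variable of the clause and the label of the seat makes the corresponding literal true.

Two queries of the same round cost $2$. Every other pair costs $\Omega$ times the square of the total number of characters, so it does not occur in an alignment of negative cost. In particular, no column of such an alignment holds two slots or two data characters.

Let $Z$ be the number of pairs of type 1, plus $mT+2\rho T$. An alignment of negative cost has at most $Z$ pairs of cost $-\Omega$. Equality means that the frame is realized, that every round defines a seating, and that every query finds a literal that is true in the seating of its round. Suppose this is the case, and consider the remaining cost.

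- Pairs of rulers contribute a constant.
- Two witnesses contribute $2$ per round, either as two gaps or as one aligned pair of queries.
- A witness and a ruler contribute two gaps per round.
- By (F2), the pairs of a data string with a ruler or a witness contribute a constant in total, since their total number of common columns is $mT+\rho T$.
- By (F3), the pairs of data strings contribute a constant plus the number of repeats.

Let $\Gamma$ be the sum of the constants, and set $\Omega=\Gamma+1$. There are no repeats exactly if all rounds use the same seating. Hence the optimum is at most $-\Omega Z+\Gamma$ if and only if some seating satisfies $\varphi$.

The strings have length $O(\log^3\nu)$, and $k=m+2\rho=(1+o(1))\nu/\log\nu$. An algorithm as in the theorem would thus decide $\varphi$ in time $2^{(1-\varepsilon+o(1))\nu}$. □

### 4.2 Improved reduction

We now fix the cost matrix and also store information in the positions. Let $\gamma>5$ be rational, let $N$ be the largest power of two not exceeding $g^\gamma$, and put $\beta=\log g+\log N$. The last $\log N$ variables of a group are its *offset variables*. We identify their values with a number $x\in\{0,\dots,N-1\}$.

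A data string that offers $N$ offsets has many spare characters. It could fill the slots of the other data strings and so save most of the gaps. To prevent this we add *escorts*, which request each data string individually without fixing its place in the order. All classes share the same $g$ escorts, so the escorts are a negligible fraction of the strings.

The strings are one ruler $R$, one witness $W$, escorts $C_1,\dots,C_g$, and a data string $D_{c,i}$ for the $i$th group of each class $c$. Hence $k=m+g+2$. We call $C_i$ the escort of $D_{c,i}$.

Let $\varphi$ have $T$ clauses. Color them greedily with colors $\pi(t)\in\{1,\dots,\chi\}$, where $\chi=q\Delta\beta$, so that clauses meeting a common group have different colors. Give each group its own code as in (F5), with this $\chi$ and a common length $\lambda=O(\log\nu)$. We call a copy of a code a *cell*.

The strings follow a *schedule* of *phases*, each of which belongs to a class. The schedule begins with one phase for each class. Then comes a *round* for each clause, with one phase for each literal, belonging to the class of its variable. The schedule ends with one more phase for each class. There are also $T+1$ *marks*, placed before, between and after the rounds. Let $p_c$ be the number of phases of class $c$, and number these phases $0,\dots,p_c-1$.

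Let $\ell$ be a multiple of $\lambda$, to be fixed below.

- **Ruler.** For each phase, $R$ contains $\mathtt B^\ell\,\#^\ell\,(\mathtt S^\ell\,\#^\ell)^g\,\mathtt B^\ell$. These blocks are called *boundaries* ($\mathtt B$), *separators* ($\#$) and *slots* ($\mathtt S$). For the $t$th mark, $R$ contains $\mathtt M_{t\bmod2}^\ell$. In phase $j$ of a class, the slots represent its seats, in increasing order if $j$ is even and in decreasing order if $j$ is odd.
- **Escorts.** For each phase, $C_i$ contains $\mathtt A^\ell$, a *burst*, and $\mathtt A^\ell$. If the phase belongs to class $c$, the burst consists of $\ell/\lambda$ cells of group $(c,i)$, written with the letters $\mathtt F_0,\mathtt F_1$.
- **Data strings.** $D_{c,i}$ consists of $\#^\ell$, then $N-1+p_c\ell/\lambda$ cells of group $(c,i)$ written with $\mathtt G_0,\mathtt G_1$, then $\#^\ell$. The cells are numbered from $0$.
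- **Witness.** $W$ contains the same marks as $R$. Between the two marks around round $t$ it has a *query*. This is $\mathtt Q^\ell$ with position $\pi(t)$ replaced by the *probe* $\mathtt P$.

The formula is encoded by *flagging* some characters, which turns $\mathtt S,\mathtt F_0,\mathtt G_0$ into $\bar{\mathtt S},\bar{\mathtt F}_0,\bar{\mathtt G}_0$. Consider a literal of clause $t$ whose variable lies in group $(c,i)$, and let its phase be phase $j$ of class $c$. We flag position $\pi(t)$

- in the bursts of this phase, for all escorts other than $C_i$;
- if the variable is a seat variable, in every slot of this phase whose seat makes the literal false;
- if it is an offset variable, in cell $x+j\ell/\lambda$ of $D_{c,i}$, for every $x$ that makes the literal false.

The alphabet has 15 letters. A flagged letter is priced like its unflagged version, and $\mathtt P$ like $\mathtt Q$, with one exception: $\mathtt P$ together with a flagged letter is *forbidden*. The costs are as follows.

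| $\tilde w$ | Pairs, where $x,y\in\{0,1\}$ |
|---|---|
| $-1$ | $\mathtt{AB}$, $\ \mathtt M_x\mathtt M_x$, $\ \mathtt F_x\mathtt S$, $\ \mathtt{QS}$, $\ \mathtt F_x\mathtt G_x$ |
| $0$ | $\mathtt{AA}$, $\ \mathtt G_x\mathtt S$, $\ \mathtt Q\mathtt F_x$, $\ \mathtt Q\mathtt G_y$ |
| $2$ | all other pairs, which are forbidden |

Every character of an escort or of $W$ has a *demand*, which is met if the character forms a pair of cost $-1$ with the ruler. Every burst character has a second demand, which is met if it forms such a pair with a data string. Let $Z$ be the number of demands. A *defect* is an unmet demand or an aligned forbidden pair. A column without defects is *clean*.

#### 4.2.1 The skeleton

The number of gaps depends only on which rows have a character in each column. We can therefore count gaps in any sequence of sets of rows.

**Definition 4.2** (Plan and skeleton) A *plan* orders the $g$ bursts of each phase and selects one burst in each round. Its *skeleton* is the following sequence of sets of rows. A mark contributes $\{R,W\}$. A phase of class $c$ contributes

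$$
\{R,C_1,\dots,C_g\},\quad\{R\},\quad K_1,\dots,K_g,\quad\{R\},\quad\{R,C_1,\dots,C_g\}.
$$

Here $K_1,\dots,K_g$ are the sets $\{R,C_i,D_{c,i}\}$ in the order given by the plan, and $W$ is added to the set of a selected burst.

We count the gaps of a skeleton by type of pair.

- The ruler and an escort have two gaps per phase and one per mark.
- Two escorts have two gaps per phase.
- Fact (F2) applies to the pairs $(X,Y)$ of the types $(R,W)$, $(C,W)$, $(R,D)$, $(C,D)$ and $(W,D)$. For the last type we use that a class has at most one phase per round. The numbers $y$ and $e$ do not depend on the plan, and neither does the sum of $z$ over all pairs of one type.
- For data strings of different classes, the schedule fixes the order of the columns.
- For data strings of the same class, (F3) applies.

Hence the skeleton has

$$
\Gamma+(\text{number of repeats within classes}) \tag{2}
$$

gaps, where $\Gamma$ is computable in polynomial time and depends neither on the plan nor on $\ell$. We set

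$$
E=\Gamma+4m,\qquad \ell=5\lambda E .
$$

### 4.3 Complexity

We have $\beta=(1+\gamma-o(1))\log\nu$ and $g=o(m)$. Therefore

$$
k\log k=(1+o(1))\,\frac{\nu}{1+\gamma}. \tag{3}
$$

There are $O(\nu)$ phases, and the sets of the skeleton have total size $O(g)$ per phase. Each of their elements starts at most $k$ gaps. So $E=O(\nu^3)$ and $\ell=O(\nu^3\log\nu)$. The ruler, the witness and the escorts have length $O(\nu^5\log\nu)$, which is $o(k^\gamma)$.

A data string has length $\lambda N+O(\nu\ell)$. This is also $o(k^\gamma)$, because $N\le g^\gamma$ and $k/g=\Theta(\log\nu)$. Each instance can be written down in polynomial time.

### 4.4 Correctness

**Theorem 4.3** *Assume SETH. For all $a>0$ and $b\ge0$ there is a cost matrix on 15 letters with the following property. For every rational $\gamma>5$ and every $\varepsilon>0$, no algorithm solves the natural model in time $O(k^{(1+\gamma-\varepsilon)k})$ on $k$ strings of length at most $k^\gamma$. In particular, no algorithm solves it in time $O(k^{(1-\varepsilon)k}n^{k+o(k)})$.*

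On these instances Altschul's histories give time $k^{(1+\gamma+o(1))k}$, so the bound is tight. The quasi-affine problem takes time $k^{(\gamma+o(1))k}$.

*Proof* Lemmas 4.4 and 4.6 show that

(a) if some seating and some offsets satisfy $\varphi$, there is an alignment of cost $E-Z$;

(b) if there is an alignment of cost at most $E-Z$, some seating and some offsets satisfy $\varphi$.

We can thus decide $\varphi$ by solving $2^{o(\nu)}$ instances. By (3), an algorithm as in the theorem would do so in time $2^{(1-\varepsilon/(1+\gamma)+o(1))\nu}$. The saving in the exponent does not depend on $q$ or $\Delta$, which contradicts SETH. □

**Lemma 4.4** *If some seating and some offsets satisfy $\varphi$, there is an alignment of cost $E-Z$.*

*Proof* Align the blocks $\mathtt A^\ell$ with the corresponding boundaries, and the marks of $W$ with those of $R$. Align every burst with the slot of its phase that represents the seat of its group.

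Let $x$ be the offset of group $(c,i)$. Starting at cell $x$, align consecutive pieces of $D_{c,i}$ of length $\ell$ with the $p_c$ bursts of this group. Put the remaining prefix into columns of its own directly before the first of these slots. Put the remaining suffix directly after the last one in the same way.

In each round choose a true literal. Align the query with the slot that the group of this literal occupies in the phase of this literal. Then the probe of round $t$ meets no flag. For the ruler and the escort this is immediate. In the data string, only clause $t$ sets flags at position $\pi(t)$, and it does not flag cell $x+j\ell/\lambda$. So there are no defects, and the aligned pairs cost $-Z$.

The corresponding plan has no repeats, so its skeleton has $\Gamma$ gaps. The alignment differs from the skeleton in three ways.

- Columns are repeated. This changes nothing.
- There are separators between adjacent slots. These affect only pairs $(R,X)$. At most one of the two slots contains $X$, so no gap is added.
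- Each data string has a prefix and a suffix. The adjacent slots lie outside the rounds and so do not contain $W$. Each of the two pieces adds one gap against $R$ and one against the escort. Against every other row it extends an existing gap.

The number of gaps is therefore $\Gamma+4m=E$. □

For the converse, we first find a skeleton inside any cheap alignment.

**Lemma 4.5** *An alignment of cost at most $E-Z$ has no defects. A subsequence of its columns forms the skeleton of a plan without repeats, and each set $K_j$ is realized by a column of the corresponding burst in a slot of its phase. Every pair of rows has the same number of gaps as in this skeleton, except that a data string has exactly two more against $R$ and two more against its escort.*

*Proof* A demand on the ruler accounts for at most one pair of cost $-1$. Consider a column with $f$ burst characters and $d\ge1$ letters $\mathtt G$. Its pairs $\mathtt F_x\mathtt G_x$ exceed its met second demands by at most

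$$
f(d-1)\le\binom f2+\binom d2 .
$$

The inequality holds because the difference is $(f-d)(f-d+1)/2\ge0$. The right-hand side counts forbidden pairs, each of cost $2$. So the aligned pairs cost at least $-Z$ plus the number of defects, and

$$
(\text{number of gaps})+(\text{number of defects})\le E. \tag{4}
$$

*Locating the blocks.* Since $\ell>E$, every block of an escort or of $W$ has a character in a clean column. Apply (F4) to an escort and $R$, with $\mathtt A,\mathtt B$ as one kind and burst and slot letters as the other. It follows that every burst character in a clean column lies in a slot of its own phase. Apply (F4) also to the marks of $W$ and $R$. Every mark of $W$ then has a character aligned with the corresponding mark of $R$. So every query character in a clean column lies in a slot of its own round.

*Good characters.* Call a cell of a burst *intact* if its columns are clean and its characters are aligned with consecutive characters of one data string. By (F5), this is the data string of the same group, and the cell is aligned with one of its cells. Call the characters of intact cells *good*.

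At most $2E$ cells fail to be intact. Indeed, an unclean column with $f$ burst characters has at least $f/2$ defects. If all columns of a cell are clean, each contains exactly one data character. If the cell is still not intact, take the first of its characters whose successor is not aligned with the successor of its data partner. A gap between the escort and this data string starts right after that column. Different cells yield different gaps, so (4) gives the bound.

Thus all but $2\lambda E$ burst characters are good. There are as many slot characters as burst characters. So all but $2\lambda E$ slot characters are aligned with a good character.

*Choosing columns.* Each query has at least $\ell-E>2\lambda E$ characters in clean columns. Hence it shares a column with a good character. In each round, select a burst whose good characters share the most columns with the query, and keep one such column. The good characters of any other burst share at most $\ell/2$ columns with $W$. Since $\ell/2>2\lambda E$, we can keep for that burst a column that contains a good character and no character of $W$.

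Keep also a clean column from the first and from the last separator of each phase. Each escort has as many letters $\mathtt A$ as $R$ has letters $\mathtt B$. So all but $E$ letters $\mathtt B$ are aligned with all escorts, and we can keep a clean column of this kind from each boundary. In the same way, keep from each mark a clean column containing $R$ and $W$.

The kept columns are clean, so they contain no further rows, and they form the skeleton of a plan. By (F1), every pair of rows has at least as many gaps as in this skeleton.

Now consider a data string $D$ together with $R$ or with its escort. This pair has no $D$-only column in the skeleton. The two blocks $\#^\ell$ of $D$ contain clean columns, which lie before and after all kept columns of $D$. They give two more gaps.

By (2), the number of gaps is at least $\Gamma+4m=E$ plus the number of repeats. Now (4) shows that there are no repeats and no defects, and that every pair attains its lower bound. □

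**Lemma 4.6** *If there is an alignment of cost at most $E-Z$, some seating and some offsets satisfy $\varphi$.*

*Proof* We apply Lemma 4.5. All demands are met.

The ruler and an escort have two gaps per phase and one per mark. The marks and the first and last separators of the phases already lie in that many different gaps. Hence every burst is aligned with $\ell$ consecutive characters of $R$. These are slot letters, so they form a slot. Each slot is thus occupied by exactly one burst.

The ruler and the witness have $2T+2$ gaps. One lies before the first mark, one after the last, and one between each query and each of its neighboring marks. Hence each query also occupies exactly one slot.

The ruler and $D=D_{c,i}$ have $p_c+3$ gaps. Two $D$-only gaps lie at the ends of $D$. If $D$ is aligned with $R$ in $p$ slots, the separators give at least $p+1$ gaps that are $R$-only. By Lemma 4.5, $D$ meets the $p_c$ slots occupied by the bursts of its group. So it meets no other slot, and it has no further $D$-only gap.

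Every burst character has a data partner. It follows that $D$ fills these $p_c$ slots with $p_c\ell$ consecutive characters. By (F5) they begin at the start of a cell $x$, and the length of $D$ gives $0\le x<N$. We take $x$ as the offset of the group. Since there are no repeats, the group has the same seat in all its phases. This defines a seating.

Consider the probe of round $t$. It lies in the phase of some literal, say phase $j$ of class $c$. It is aligned with position $\pi(t)$ of a slot, of the burst of some group $(c,i)$, and of cell $x+j\ell/\lambda$ of $D_{c,i}$. None of these three characters is flagged. The burst shows that group $(c,i)$ contains the variable of the literal. The slot or the cell then shows that the literal is true. □

## 5 Bounding the running time in the trace model

In this section, a gap *of $X$ against $Y$* is a maximal substring of $X$ in which no character is aligned with $Y$. A dynamic program can store one bit for each ordered pair $(X,Y)$, telling whether the last character of $X$ lies in such a gap. This takes time $2^{k^2}(n+1)^kk^{O(1)}$. The quadratic exponent is necessary.

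**Theorem 5.1** *Assume ETH. For all $a>0$ and $b\ge0$ there is a fixed cost matrix on a fixed alphabet for which no algorithm solves the trace model in time $2^{o(k^2)}n^{O(k)}$.*

*Proof* We reduce from the question whether a graph with $T\geq1$ edges has an independent set of size $\alpha$. After adding isolated vertices and raising $\alpha$ accordingly, we may assume that the vertex set is $\{1,\dots,m\}^2$. We use $k=2m+2$ strings: data strings $D_1,\dots,D_m$, *selectors* $U_1,\dots,U_m$, a ruler $R$ and a witness $W$. Vertex $(i,j)$ will be chosen if all of $D_i$ is aligned with $U_j$.

*The strings.* The schedule consists of *steps*, each owned by a data string. It begins with one idle step for each data string. Then, for each edge $t$ and each of its two endpoints $(i,j)$, there is a step that *tests* $(i,j)$, followed by an idle step. Both are owned by $D_i$. The test steps of edge $t$ have color $t\bmod2$, and idle steps have color $2$. Each step has its own code as in (F5), of a common length $\lambda$. All blocks below have length $\ell$, a multiple of $\lambda$.

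- $R$ has a *slot* for each step, with *boundaries* before, between and after the slots. The $s$th boundary is $\mathtt B_{s\bmod2}^\ell$. A slot repeats the code of its step in letters $\mathtt S_{x,c}$, where $x$ is the bit and $c$ is the color of the step.
- $D_i$ has one block for each step that it owns. The block repeats the code of the step in letters $\mathtt G_0,\mathtt G_1$.
- $U_j$ has a block $\mathtt A_{s\bmod2}^\ell$ for the $s$th boundary and a *burst* for each slot, in the order of $R$. The burst is $\bar{\mathtt F}^\ell$ if the step tests a vertex of the form $(i,j)$, and $\mathtt F^\ell$ otherwise.
- $W$ has a *query* $\mathtt Q_{t\bmod2}^\ell$ for each edge $t$.

Call $R$, $W$ and the selectors *auxiliary*. In each auxiliary string we insert one $\#$ before, between and after the blocks, and we put a *star* on the first character of every block.

*The costs.* We first ignore the stars. The pairs $\mathtt A_x\mathtt B_x$, $\mathtt G_x\mathtt S_{x,c}$ and $\mathtt Q_c\mathtt S_{x,c}$ cost $-1$. The following pairs cost $0$:

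- $\mathtt A_x\mathtt A_x$;
- any $\mathtt Q$ with any $\mathtt G$ or with $\mathtt F$;
- $\mathtt F$ or $\bar{\mathtt F}$ with $\mathtt F$, with $\bar{\mathtt F}$, with any $\mathtt G$ or with any $\mathtt S$.

In each of the pairs listed so far, every star lowers the cost by $1$. All other pairs are forbidden and cost $3$. In particular, $\mathtt Q_c\bar{\mathtt F}$ is forbidden.

Each letter $\mathtt A$, $\mathtt G$ or $\mathtt Q$ has a demand, which is met by a pair from the first list. Let $Z$ be the number of demands, and define defects and clean columns as before. Put

$$
\theta=(m+2)(k-1)+m(m-1)+(m+T)+(m^2-\alpha).
$$

Let $E$ be $\theta$ plus $k$ times the number of stars, and let $\ell=5\lambda E$. Then $n=k^{O(1)}$. We claim that the optimum is at most $\theta-Z$ if and only if there is an independent set of size $\alpha$. The theorem follows from this, since $n^{O(k)}=2^{o(k^2)}$.

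*From an independent set to an alignment.* Let $I$ be independent and of size $\alpha$. Align the blocks of letters $\mathtt A$ with their boundaries and the data blocks with their slots. In a step owned by $D_i$, align the burst of $U_j$ with the slot if $(i,j)\in I$. Align each query with a test slot of its edge whose vertex is not in $I$. Give all remaining characters columns of their own. There are no defects.

Each block of an auxiliary string $X$ is aligned with another string $Y$ either entirely or not at all. So the number of gaps of $X$ against $Y$ exceeds the number of stars of $X$ aligned with $Y$ by exactly one. This gives the first term of $\theta$. The data strings have no gaps against $R$. They have $m(m-1)$ gaps against each other, $m+T$ against $W$, and $m^2-\alpha$ against the selectors. The cost is $\theta-Z$.

*From an alignment to an independent set.* Consider an alignment of cost at most $\theta-Z$. By the choice of $E$, inequality (4) holds.

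For an auxiliary $X$ and any $Y$, the number of gaps of $X$ against $Y$ is at least

$$
1+(\text{stars of }X\text{ aligned with }Y)-(\text{letters }\#\text{ of }X\text{ aligned with }Y).
$$

To see this, declare the aligned letters $\#$ to be unaligned, which adds at most one gap each. After that, every aligned star separates the two letters $\#$ around its block. The forbidden pairs pay for the subtracted terms, and the stars cancel against their discounts. Consequently the data strings have at most

$$
m(m-1)+(m+T)+(m^2-\alpha) \tag{5}
$$

gaps against the other strings.

Call a data character *good* if its column is clean and lies in the slot of its own step. Consider a cell of a data string whose columns are clean. Either it is aligned with consecutive characters of $R$, and is then good by (F5), or it encloses a gap of $R$ against this data string. Counting as in Lemma 4.5, all but $2\lambda E$ data characters are good, and all but $2\lambda E$ slot characters are aligned with a good one. In particular, each data string has a gap against every other data string.

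By (F4), applied to the colors $0$ and $1$, the clean columns of query $t$ lie in the test slots of edge $t$. There are more than $2\lambda E$ such columns. So one of them, $K_t$, contains a good data character. Let $v_t$ be the vertex tested in that slot.

Every idle step has a good character, and its column contains no character of $W$. Within a data string, every test step lies between two idle steps. The columns $K_t$ therefore force at least $m+T$ gaps of the data strings against $W$. By (5), the set

$$
I=\{(i,j): D_i\text{ has no gap against }U_j\}
$$

has at least $\alpha$ elements.

Suppose that $v_t=(i,j)\in I$. Then $K_t$ contains a character of $U_j$. Since $K_t$ is clean, this is a burst character. By (F4), the two boundaries around the slot are aligned with characters of the corresponding two blocks of $U_j$. So the character belongs to the burst of this step and is $\bar{\mathtt F}$. It forms a forbidden pair with the query, which is a contradiction. Hence every edge has an endpoint outside $I$, and $I$ is independent. □

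## 6 Approximating natural gap costs

The reductions of Sect. 4 rely on the exact order of the rows. A coarse version of this order is enough for an approximation. We merge small neighboring groups of rows, in the spirit of the sliding window histograms of Datar et al. (2002). In this section, costs are the original ones and not those of (1).

**Theorem 6.1** *Let $1\le r\le k$ be an integer, and let $L$ be the total length of the gaps of an optimal alignment in the natural model. An alignment of cost at most $\mathrm{OPT}+2aL/r$ can be computed with $(4r)^k(n+1)^kk^{O(1)}$ arithmetic operations. If $w\ge0$ and $b>0$, its cost is at most $\bigl(1+\frac{2a}{br}\bigr)\mathrm{OPT}$. For $r=k$ it is optimal.*

*Proof* For a prefix of an alignment, let $t_i$ be the last column with a character in row $i$, or $0$ if there is none. Let $S$ be the set of rows with a character in the next column. This column opens a gap for the pair $i\in S$, $j\notin S$ exactly if $t_j\ge t_i$.

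We maintain an ordered partition of the rows into *buckets*, starting with a single bucket. After each column we move the rows of $S$ into a new first bucket and delete empty buckets. Then, as long as two adjacent buckets have total size at most $k/r$, we merge the first such pair. Three properties are preserved.

- If the bucket of $i$ precedes that of $j$, then $t_i>t_j$.
- In a bucket of size greater than $k/r$, all $t_i$ are equal.
- There are fewer than $2r$ buckets, since any two adjacent ones contain more than $k/r$ rows.

We charge an opening for $i\in S$, $j\notin S$ whenever the bucket of $j$ equals or precedes that of $i$. By the first property, every true opening is charged. By the first two, a false charge requires that both rows lie in one bucket of size at most $k/r$. So the number of false charges in the column is at most

$$
\frac kr\min\{|S|,\,k-|S|\}\le\frac2r\,|S|\,(k-|S|).
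$$

The sum of $|S|(k-|S|)$ over all columns is the total length of the gaps. Hence the charged cost of any alignment is at least its true cost, and the charged cost of the optimal alignment is at most $\mathrm{OPT}+2aL/r$.

The charged cost is minimized by a shortest path in an acyclic graph. A node consists of the positions in the strings and the partition. There are at most $(2r)^k(n+1)^k$ nodes, each with fewer than $2^k$ outgoing arcs.

If $w\ge0$, then $bL\le\mathrm{OPT}$, which gives the ratio. For $r=k$ no buckets are ever merged, and all charges are correct. □

For fixed $a$ and $b>0$, nonnegative $w$ and $0<\varepsilon\le1$, the choice $r=\min\{k,\lceil 2a/(b\varepsilon)\rceil\}$ gives a $(1+\varepsilon)$-approximation in time $O(1/\varepsilon)^kn^k$.

## 7 Conclusion

Under SETH, natural affine gap costs require the factor $k^{(1-o(1))k}$ that Altschul's histories add to the dynamic program. Under ETH, the affine costs of gapped traces require a factor $2^{\Theta(k^2)}$. Both bounds hold for fixed cost matrices. They apply to all exact algorithms, including branch and cut and Lagrangian branch and bound. In the natural model, with nonnegative substitution costs and a positive extension cost, any fixed relative accuracy can be reached with only a single-exponential overhead.

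We have not shown that the lower bounds hold for metric costs or for a matrix used in practice, such as BLOSUM62. It also remains open what the constant in the exponent $\Theta(k^2)$ is, and whether Theorem 6.1 has a counterpart in the trace model.
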